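# Bipartite Ranking from Lists: A Rate Dichotomy for Analytic Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bipartite ranking from $n$ lists of $m$ binary-labelled instances. The lists share a linear Bayes-optimal scorer and a real-analytic inverse link $F$ with $F'>0$. Each list has its own bounded scale and offset, which may depend arbitrarily on its instances. The dimension is fixed, and the features have a density bounded above and below on a ball. We show that the minimax AUC regret is governed by whether $F$ satisfies an algebraic differential equation. If it does not, the regret is $n^{-2/3}$ up to logarithms for every $m\ge2$, even when $F$ is known. If it does, as the sigmoid, probit and complementary log-log links do, then for every $\epsilon>0$ some fixed list length gives regret $O(n^{-1+\epsilon})$. One learner attains both upper bounds without being told the link or its equation, although the constants and the required list length depend on $F$.

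**Keywords:** bipartite ranking, link functions, minimax regret, fixed effects, differential algebra

## 1. The Problem of Ranking from Lists

In bipartite ranking, one seeks a scorer that places positive instances above negative ones. The training data often come as lists, such as the results shown for a query or the items shown to a user. A single scorer may order every list correctly even though the class probabilities vary from list to list, since some users click more readily than others. With short lists, these probabilities cannot be estimated consistently, but the ranking can.

Menon and Williamson (2016) found that the link function has an unexpected role in ranking. A strictly proper composite loss with differentiable link has a decomposable Bayes-optimal pair-scorer for every distribution exactly when its inverse link is a scaled sigmoid (their Proposition 44). They asked what is special about this family, and left for future work how ranking and class-probability estimation compare on finite samples. Their link belongs to the loss. We ask the corresponding question about the link that generates the data: *which property of it determines how quickly a ranking can be learned?*

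For analytic links, in the linear model of §3, the exponent of the minimax regret has just two possible limits as the list length grows. The limit is $1$ if the link satisfies an algebraic differential equation, and $2/3$ otherwise. In more detail:

- We formalise ranking from lists with list-specific scales and offsets (§3.1, §3.2). For lists of length two, every link has exponent $2/3$ (§3.3).
- We construct a learner that does not know the link. For each link satisfying an algebraic differential equation, its exponent is $1-O(m^{-c})$ for some $c>0$ (§4).
- For every other link, we show that no fixed list length improves on the exponent $2/3$. This holds even if the link is known and only the offsets vary (§5).
- We combine these results, and translate them to binary choice panels with fixed effects (§6).

| Link | List length | Minimax regret | Reference |
|---|---|---|---|
| Any | $m=2$ | $n^{-2/3}$ up to logarithms | §3.3 |
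| Differentially algebraic | fixed, large $m$ | between $n^{-1}$ and $n^{-1+O(m^{-c})}$ | §4, §6 |
| Differentially transcendental | any fixed $m\ge2$ | $n^{-2/3}$ up to logarithms | §5, §6 |

*Table 1: Results for analytic links in the model of Definition 2.*

## 2. Preliminary Definitions and Notation

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$, $\sigma$ for the sigmoid, $[\![\cdot]\!]$ for an indicator, and $|\cdot|$ for the Euclidean norm. Scalar functions and shifts act on vectors coordinatewise.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the link $F$, the list length $m$, the dimension $d$ and the density bound $\rho$ below. They do not otherwise depend on the distribution, nor on $n$. We take $n$ large in terms of the same quantities.

A polynomial is *multilinear* if it has degree at most one in each variable. If $\mu$ is multilinear and $Y$ has independent coordinates with mean vector $\eta$, then
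$$\mathbb E\,\mu(Y)=\mu(\eta).\tag{1}$$

### 2.2 Links and Differential Equations

Throughout, a *link* is a real-analytic $F\colon\mathbb R\to(0,1)$ with $F'>0$. In the language of proper composite losses, $F$ is the inverse link $\Psi^{-1}$.

**Definition 1** A link is *differentially algebraic* if $G(F,F',\dots,F^{(\kappa)})\equiv0$ for some $\kappa\ge1$ and some nonzero real polynomial $G$. Its *complexity* is the least $\kappa$ for which $G$ can be taken to have total degree at most $\kappa$. Any other link is *differentially transcendental*.

| Name | $F(t)$ | Equation |
|---|---|---|
| Sigmoid | $1/(1+e^{-t})$ | $F'=F(1-F)$ |
| Matsushita | $\frac12(1+t/\sqrt{4+t^2})$ | $(F')^2=4F^3(1-F)^3$ |
| Complementary log-log | $1-\exp(-e^t)$ | $(1-F)(F'-F'')=(F')^2$ |
| Probit | standard normal distribution function | $F'F'''-(F'')^2+(F')^2=0$ |
| Gamma | $\Gamma(2+\sigma(t))-1$ | none |

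*Table 2: Examples of links.*

The last row follows from the theorem of Hölder (1887) that $\Gamma,\Gamma',\Gamma'',\dots$ are algebraically independent. By the chain rule, the field $\mathbb R(\sigma,F,F',\dots)$ contains every $\Gamma^{(j)}(2+\sigma)$, so it has infinite transcendence degree. For a differentially algebraic $F$ this degree is finite. The argument also covers any mixture of the sigmoid and Gamma links with positive weight on the latter.

## 3. Ranking from Lists: Statistical Setup

### 3.1 List Distributions

Fix $d\ge2$, $m\ge2$ and $\rho\ge1$, and let $\mathcal X$ be the unit ball of $\mathbb R^d$. Labels take values in $\{0,1\}$.

**Definition 2** The class $\mathcal D_m(F)$ comprises the distributions of $(X,Y)\in\mathcal X^m\times\{0,1\}^m$ generated as follows, for some unit vector $\theta$ called the *direction*.

- The list $X=(X_1,\dots,X_m)$ has density between $1/\rho$ and $\rho$ relative to the uniform distribution.
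- An unobserved scale $A\in[1/2,2]$ and offset $B\in[-1,1]$ have an arbitrary conditional distribution given $X$.
- Given $(X,A,B)$, the labels are independent with means $\eta_i=F(A\langle\theta,X_i\rangle+B)$.

The subclass $\mathcal D^0_m(F)$ has $X$ uniform and $A=1$.

A learner observes $n$ independent lists and returns a scorer $s\colon\mathcal X\to\mathbb R$, which need not be linear.

### 3.2 Risk and Regret

Let $(I,I')$ be a uniformly random ordered pair of distinct positions, and let $\ell_{01}(z)=[\![z<0]\!]+\frac12[\![z=0]\!]$. The bipartite risk, which is one minus the within-list AUC, is
$$\mathbb L_{\rm BR}(s;D)=\mathbb E\big[\ell_{01}(s(X_I)-s(X_{I'}))\mid Y_I=1,\ Y_{I'}=0\big].$$
We write $\operatorname{regret}(s;D)$ for its excess over the infimum among all scorers. The minimax regret is
$$\mathfrak R_n(F,m)=\inf_{\hat s}\sup_{D\in\mathcal D_m(F)}\mathbb E\operatorname{regret}(\hat s;D),$$
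where the learner may know $F$.

**Lemma 3** If $D,D'\in\mathcal D_m(F)$ have directions $\theta,\theta'$, then $\operatorname{regret}(\langle\theta',\cdot\rangle;D)\asymp|\theta-\theta'|^2$. Further, every scorer satisfies
$$\operatorname{regret}(s;D)+\operatorname{regret}(s;D')\gtrsim|\theta-\theta'|^2.$$

**Proof** Let $Z=X_I-X_{I'}$. Symmetrising in $I,I'$ and using $\ell_{01}(z)+\ell_{01}(-z)=1$ shows that $\langle\theta,\cdot\rangle$ is Bayes-optimal, and that
$$\operatorname{regret}(s;D)=\frac{\mathbb E\big[|\eta_I-\eta_{I'}|\,\ell_{01}\big(\langle\theta,Z\rangle(s(X_I)-s(X_{I'}))\big)\big]}{2\,\mathbb P[Y_I=1,Y_{I'}=0]}.$$
The denominator is $\asymp1$, and $|\eta_I-\eta_{I'}|\asymp|\langle\theta,Z\rangle|$. Up to constants we may also take $X$ uniform, so that $Z$ is rotationally invariant.

Let $\varphi$ be the angle between $\theta$ and $\theta'$, and consider the wedge on which $\langle\theta,Z\rangle$ and $\langle\theta',Z\rangle$ have opposite signs. In polar coordinates, the integral of $|\langle\theta,Z\rangle|$ over the wedge is proportional to $1-\cos\varphi$. This gives the first claim.

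On the wedge, the two $\ell_{01}$ terms of any scorer sum to one. The integral of $\min(|\langle\theta,Z\rangle|,|\langle\theta',Z\rangle|)$ over it is proportional to $1-\cos(\varphi/2)$, which gives the second claim. ∎

**Lemma 4** Let $D,D'\in\mathcal D_m(F)$ have $X$ uniform and directions at distance $\delta$. If
$$n\,\mathbb E\max_y|D'(y\mid X)-D(y\mid X)|^2$$
is below a sufficiently small constant, then every learner has expected regret $\gtrsim\delta^2$ under $D$ or $D'$.

**Proof** The probabilities $D(y\mid X)$ are bounded below, so the $\chi^2$-divergence for one list is at most $1/(2n)$. This bounds the Kullback–Leibler divergence, and by Pinsker's inequality the laws of the two samples are within total variation $1/2$. Integrate the second claim of Lemma 3 against their common part. ∎

Taking $A=1$ and $B=0$ in both distributions gives $\mathfrak R_n(F,m)\gtrsim1/n$.

### 3.3 Warm-up: Lists of Length Two

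For a unit vector $u$, let $g_u=(Y_1-Y_2)[\![\langle u,X_1-X_2\rangle>0]\!]$. Let $\tilde\theta$ maximise the sample mean of $g_u$. Apart from ties, this maximises the empirical AUC over the first pair of each list.

**Lemma 5** For every $D\in\mathcal D_m(F)$, with probability at least $1-1/n$ we have $|\tilde\theta-\theta|\lesssim(\log n/n)^{1/3}$.

**Proof** Put $\xi=\log n/n$. The relative deviation inequality for a fixed VC class (Boucheron et al., 2005, Theorem 5.1) gives, with probability $1-1/n$, that every event of the class with probability $q$ has empirical frequency $q+O(\sqrt{q\xi}+\xi)$.

Apply this to the events $\{g_\theta-g_u=\pm1\}$, which have probability $O(|u-\theta|)$. The wedge computation gives $\mathbb E(g_\theta-g_u)\gtrsim|u-\theta|^2$. Hence $\delta=|\tilde\theta-\theta|$ satisfies $\delta^2\lesssim\sqrt{\delta\xi}+\xi$. ∎

**Proposition 6** For every link, $n^{-2/3}\lesssim\mathfrak R_n(F,2)\lesssim(\log n/n)^{2/3}$.

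**Proof** The upper bound follows from Lemmas 3 and 5. For the lower bound, take $X$ uniform and $|\theta-\theta'|=\delta$ small. Put $v_i=\langle\theta,X_i\rangle$ and $v_i'=\langle\theta',X_i\rangle$. Under $D$ let $(A,B)=(1,0)$. Under $D'$ do the same unless $|v_1-v_2|\ge10\delta$, in which case let
$$A=\frac{v_1-v_2}{v_1'-v_2'}\in[5/6,5/4],\qquad B=v_1-Av_1'\in[-1,1].$$
The label distributions then agree outside an event of probability $O(\delta)$, on which they differ by $O(\delta)$. Apply Lemma 4 with $\delta$ a small multiple of $n^{-1/3}$. ∎

### 3.4 Relation to Existing Work

Query-specific offsets were used for ranking by Ailon (2008). With $A=1$, Definition 2 is the binary choice panel with fixed effects, and $\tilde\theta$ is the maximum score estimator of Manski (1987). Cube-root rates for such estimators are classical (Kim and Pollard, 1990). The regret formula follows Clémençon et al. (2008), and Lemma 4 is Le Cam's method.

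## 4. Fast Rates for Differentially Algebraic Links

A pairwise comparison uses the fact that $Y_2-Y_1$ has small mean when the two scores nearly agree. We seek functions of many labels whose mean is far smaller at the correct scores, but which still respond to an error in one score.

### 4.1 Contrasts and Their Orders

Fix a block size $p\ge2$. Let $x=(x_1,\dots,x_p)$, with $x_1=0$ throughout.

**Definition 7** A *contrast* is a nonzero polynomial $\mu(x;y)$ that is multilinear in $y\in\mathbb R^p$. Its *order* under $F$ is the least $j$ for which the coefficient of $r^j$ in
$$\mu\big(x;F(t+rx_1),\dots,F(t+rx_p)\big)$$
is not identically zero in $(t,x)$. We call this coefficient $L_\mu(t,x)$. If there is no such $j$, the order is infinite.

Let $k(\mu)$ be the minimum of the order and $p^2$, and put $k(0)=p^2$. If $\mu$ depends on $y$, define
$$a(\mu)=\min_i k(\partial\mu/\partial y_i),\qquad R(\mu)=\frac{k(\mu)+p}{a(\mu)+p}.$$
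We call $R(\mu)$ the *gain*. For example, the divided difference of the $y_i$ at the nodes $x_i$, with denominators cleared, has $k=p-1$ and $a=0$. Its gain is below $2$.

### 4.2 Contrasts That Do Not Depend on the Link

A differential equation permits arbitrarily large gains, and we need not know which equation holds.

**Lemma 8** For each $\kappa$ there are integers $Q_\kappa$ and $p_\kappa$ with the following property. For every $p\ge p_\kappa$ there is a contrast $\lambda_{\kappa,p}$, homogeneous of degree $Q_\kappa$ in $y$, whose order is at least $p^2$ under every link of complexity at most $\kappa$.

**Proof** Let $F$ be such a link. Among its equations $G(z_0,\dots,z_q)$ of total degree at most $\kappa$, choose one with the least $q$, and then with the least degree in $z_q$. Then $q\le\kappa$. By minimality, $S=\partial G/\partial z_q$ does not vanish identically along $F$.

Let $c$ be the coefficient vector of $G$, and put $z_i=F^{(i)}(t)$ and $u=1/S(z)$. Off a discrete set of $t$, the vector $\zeta=(c,z_0,\dots,z_q,u)$ satisfies
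$$c'=0,\qquad z_i'=z_{i+1}\ \ (i<q),\qquad z_q'=-u\sum_{i<q}z_{i+1}\frac{\partial G}{\partial z_i},\qquad u'=-u^2\sum_{i\le q}z_i'\frac{\partial S}{\partial z_i}.$$
Since $c$ is among the variables, this is a polynomial system that depends only on $q$ and $\kappa$. Let $N$ and $C$ bound its dimension and degree over all $q\le\kappa$. By induction, $F^{(j)}(t)$ is a polynomial in $\zeta(t)$ of degree at most $1+Cj$, and this polynomial depends only on $(q,\kappa,j)$.

Put $Q=2N+3$, and consider
$$\lambda(x;y)=\sum_{T\subseteq[p],\,|T|=Q}\lambda_T(x)\prod_{i\in T}y_i.$$
The coefficient of $r^j$ in $\lambda(x;F(t+rx))$ is then a polynomial in $\zeta$ of degree at most $Q+Cj$. Require this polynomial to vanish for every $j<p^2$ and every $q\le\kappa$. This imposes at most
$$(\kappa+1)\,p^2\,(Q+Cp^2+1)^N=O_\kappa(p^{2N+2})$$
homogeneous linear equations over $\mathbb R(x)$, none of which depends on $F$. There are $\binom pQ$ unknowns, so for large $p$ a nonzero solution exists. Clear its denominators. For any $F$ as above, the first $p^2$ coefficients vanish off a discrete set of $t$, and hence everywhere. ∎

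Let the *library* $\mathcal C_p$ comprise the contrasts $\lambda_{\kappa,p}$ with $\kappa\le p$ and $p_\kappa\le p$, together with all their nonzero iterated partial derivatives in $y$. It is finite and does not depend on the link. Let $R_p(F)$ be the largest gain in the library under $F$, or $0$ if the library is empty. We take it to be empty when $p<2$.

**Lemma 9** If $F$ has complexity at most $\kappa$ and $p\ge\max(\kappa,p_\kappa)$, then $R_p(F)\ge p^{1/Q_\kappa}$.

**Proof** Write $Q=Q_\kappa$ and $\mu_0=\lambda_{\kappa,p}$. Let $\mu_{j+1}$ be a nonzero first partial derivative of $\mu_j$ with the least value of $k$, so that $a(\mu_j)=k(\mu_{j+1})$. Then $\mu_Q$ is a nonzero polynomial in $x$ alone, and has order zero. The gains telescope:
$$\prod_{j<Q}R(\mu_j)=\frac{p^2+p}{p}>p.$$
One of the $Q$ factors is therefore at least $p^{1/Q}$. ∎

### 4.3 The Learner

The best contrast depends on $F$. However, orders are integers, and we shall recover them exactly from data.

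Let $p=\lfloor m/4\rfloor$ and $h=1/\log n$. Divide the first $4p$ positions of a list into four blocks. For $u\in\mathbb R^{4p}$ with blocks $u^1,\dots,u^4$, and a radius $r>0$, put $x^j=x^j(u)=(u^j-u^j_1)/r$. The *window* $W_r$ comprises those $u$ with
$$|u^1_1|,|u^3_1|\le\tfrac14,\qquad |u^2_1-u^1_1|,|u^4_1-u^3_1|\le h,\qquad \|x^1\|_\infty\le1,\qquad \max_j\|x^j-x^1\|_\infty\le h.$$
For contrasts $\mu,\nu$, define
$$\Lambda_{\mu,\nu}(y,u)=\mu(x^1;y^1)\,\nu(x^2;y^2)+\mu(x^3;y^3)\,\nu(x^4;y^4).$$
This is multilinear in $y$. Pairing nearly identical blocks will turn leading coefficients into squares. Using two such pairs prevents a single offset from making both squares vanish.

The learner splits the lists into three nearly equal parts, one for each step. Empty averages are set to zero.

1. **Pilot.** Compute $\tilde\theta$ as in §3.3. If the library is empty, return $\langle\tilde\theta,\cdot\rangle$. Otherwise let the columns of $U$ be an orthonormal basis of $\tilde\theta^\perp$. For $i\le4p$, write $v_i=\langle\tilde\theta,X_i\rangle$ and $z_i=U^\top X_i$.

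2. **Orders.** Take $r=h$. Let $E_0$ be the event that $v\in W_h$ and all $|z_i|\le h$. For each $\mu\in\mathcal C_p$, average $\Lambda_{\mu,\mu}(Y,v)$ over the lists in $E_0$. Estimate $k(\mu)$ by the least $j\in\{0,\dots,p^2-1\}$ for which the average exceeds $h^{2j+1}$, or by $p^2$ if there is none.

3. **Refinement.** Using the estimated orders, choose $\mu$ with the largest gain $R$, and write $k=k(\mu)$ and $a=a(\mu)$. If $R\le5$, return $\langle\tilde\theta,\cdot\rangle$. Otherwise choose $i_*$ such that $\nu=\partial\mu/\partial y_{i_*}$ has $k(\nu)=a$, and take
$$r=n^{-1/(2(k+a+2p))}.$$
Call position $i_*$ of blocks 1 and 3 the *targets*. For $l\in[d-1]$, let $e_l$ be the $l$th basis vector. Let $E_l$ be the event that $v\in W_r$, that $|z_i-\frac12e_l|\le h$ at the targets, and that $|z_i|\le h$ elsewhere. Let $\hat M_l(\tau)$ be the average of $\Lambda_{\mu,\nu}(Y,v+z\tau)$ over the lists in $E_l$, where $(z\tau)_i=\langle z_i,\tau\rangle$. Choose $\hat\tau$ to minimise $|\hat M(\tau)|$ over a maximal $1/n$-separated subset of $\{|\tau|\le n^{-1/4}\}$. Return $\langle\tilde\theta+U\hat\tau,\cdot\rangle$.

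Besides the data, the learner uses only $n$, $m$ and $d$.

### 4.4 Regret of the Learner

Condition on a pilot satisfying the bound of Lemma 5. Write $\theta=\langle\theta,\tilde\theta\rangle(\tilde\theta+U\tau_*)$. For large $n$ we have $|\tau_*|\le n^{-1/4}$ and
$$\eta_i=F\big(\alpha(v_i+\langle z_i,\tau_*\rangle)+B\big),\qquad \alpha=A\langle\theta,\tilde\theta\rangle\in[1/4,2].\tag{2}$$
Put $t_j=\alpha v_1^j+B$.

For small $h$, each event $E_l$ is a product set in the coordinates $(v,z)$ and lies inside $\mathcal X^{4p}$. Computing its volume gives
$$\mathbb P[E_l]\asymp r^{4p-4}\,h^{3p-1+4p(d-1)},\tag{3}$$
where $r=h$ when $l=0$. The next lemma shows that no choice of scales and offsets removes the signal.

**Lemma 10** Let $L(t,x)$ be a fixed analytic function that is not identically zero. For each $0\le l\le d-1$, with $x^1=x^1(v)$ and constants also depending on $L$,
$$\mathbb E\big[L(t_1,x^1)^2+L(t_3,x^1)^2\mid E_l\big]\asymp1.$$

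**Proof** The upper bound follows by compactness. Choose $x^\circ$ with $\|x^\circ\|_\infty<1$ such that $L(\cdot,x^\circ)\not\equiv0$. This function has finitely many zeros in $[-2,2]$. Choose $w\in(0,1/4)$ with $2w$ smaller than every distance between two of them. Then
$$L(b,x^\circ)^2+L(\alpha w+b,x^\circ)^2>0\qquad\text{for all }\alpha\in[1/4,2],\ |b|\le1.$$
By compactness, the integrand is bounded below uniformly in $(\alpha,B)$ whenever $(x^1,v_1^1,v_1^3)$ lies in a fixed neighbourhood of $(x^\circ,0,w)$. Given $E_l$, this triple has density within a factor $\rho^2$ of the uniform density on $[-1,1]^{p-1}\times[-1/4,1/4]^2$. The neighbourhood therefore has conditional probability $\gtrsim1$. ∎

**Proposition 11** For every link $F$, the learner has expected regret $\lesssim(\log n/n)^{2/3}$, uniformly over $\mathcal D_m(F)$. If $R=R_p(F)>5$, its expected regret is $\lesssim n^{-(R-1)/(R+1)}$.

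**Proof** The regret is at most one, so events of probability $O(1/n)$ may be discarded.

*The orders are recovered.* Suppose $\mu\in\mathcal C_p$ has order $k<p^2$. On $E_0$, Equations 1 and 2 and Taylor's theorem give
$$\mathbb E[\Lambda_{\mu,\mu}(Y,v)\mid X,A,B]=(\alpha h)^{2k}\big(L_\mu(t_1,x^1)^2+L_\mu(t_3,x^1)^2+O(h)\big)+O(n^{-1/4}).$$
By Lemma 10, the mean given $E_0$ is $\asymp h^{2k}$. If instead the order is at least $p^2$, that mean is $O(h^{2p^2})$.

By Equation 3 and the Chernoff and Hoeffding inequalities, every average in Step 2 is within $n^{-1/4}$ of its mean with probability $1-O(1/n)$. Since $h=1/\log n$, every $k(\mu)$ is then estimated correctly.

If $R\le5$, Lemmas 3 and 5 finish the proof. Assume that $R>5$, and condition on the second part of the sample too. Then $k>5a$, so $a$ is the true order of $\nu$. Further,
$$r^{2(a+p)}=n^{-1/(R+1)}\ge n^{-1/6}.$$
Hence, for large $n$,
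$$r\le h,\qquad n^{-1/4}\le hr,\qquad n^{-1/4}\le hr^{2a}.\tag{4}$$

*The population equations.* Fix $|\tau|\le n^{-1/4}$ and a list in $E_l$, with $l\ge1$. Put $u=v+z\tau$. By Equation 4, $x^j(u)=x^j(v)+O(h)$. Define
$$\Phi(u')=\Lambda_{\mu,\nu}\big(F(\alpha u'+B),u\big).$$
By Equations 1 and 2, the conditional mean of $\Lambda_{\mu,\nu}(Y,u)$ is $\Phi(v+z\tau_*)$. The second derivatives of $\Phi$ are $O(1)$.

At $u'=u$, each $\mu$ factor is $O(r^k)$, and its first partial derivatives in $y$ are $O(r^a)$. Each $\nu$ factor is $O(r^a)$, and its partial derivatives are $O(1)$. Since $k\ge2a$,
$$\Phi(u)=O(r^{k+a}),\qquad \nabla\Phi(u)=O(r^{2a}).$$
Differentiating at a target turns $\mu$ into $\nu$. The two target coordinates of $\nabla\Phi(u)$ therefore sum to
$$\alpha^{2a+1}r^{2a}\big(F'(t_1)L_\nu(t_1,x^1)^2+F'(t_3)L_\nu(t_3,x^1)^2+O(h)\big),$$
with $x^1=x^1(v)$.

Now expand $\Phi$ around $u$, and use the restrictions that $E_l$ places on the $z_i$. Writing $M_l(\tau)=\mathbb E[\Lambda_{\mu,\nu}(Y,v+z\tau)\mid E_l]$, we obtain
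$$M_l(\tau)=\gamma_l\,r^{2a}(\tau_*-\tau)_l+O(hr^{2a}|\tau_*-\tau|)+O(r^{k+a}).\tag{5}$$
Here $\gamma_l\asymp1$ by Lemma 10, and Equation 4 absorbs the quadratic remainder.

*The sample equations.* We have $nr^{4p}=r^{-2(k+a)}$, and $r^{-4}$ exceeds every power of $\log n$. By Equation 3 and Chernoff's inequality, each $E_l$ thus contains at least $r^{-2(k+a)}\log n$ lists, with probability $1-O(1/n)$. The summands are bounded and the grid has $O(n^d)$ points. Hoeffding's inequality and a union bound give $|\hat M-M|\lesssim r^{k+a}$ on the whole grid, with probability $1-O(1/n)$.

At the grid point nearest $\tau_*$, Equation 5 gives $|M|\lesssim r^{k+a}+1/n\lesssim r^{k+a}$. Hence $|M(\hat\tau)|\lesssim r^{k+a}$. Applying Equation 5 at $\hat\tau$, with $h$ small, yields $|\hat\tau-\tau_*|\lesssim r^{k-a}$. By Lemma 3, the regret is
$$\lesssim r^{2(k-a)}=n^{-(k-a)/(k+a+2p)}=n^{-(R-1)/(R+1)}.$$
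This is at most $n^{-2/3}$, so both claims follow. ∎

### 4.5 Relation to Existing Work

Eliminating offsets through functions of the labels is the functional differencing of Bonhomme (2012). Dhaene and Weidner (2023) developed approximate versions for a known link, with the probit as their main example. Localising to nearly matched covariates appears in Honoré and Kyriazidou (2000). Constructing an auxiliary polynomial by counting dimensions, and then descending through its derivatives, is borrowed from the Thue–Siegel–Roth method.

Smoothed maximum score estimators also approach the parametric rate (Horowitz, 1992), but they need the label probabilities to be smooth in the features. Here the law of $(A,B)$ given $X$ is merely measurable.

## 5. Slow Rates for Differentially Transcendental Links

The failure of §4 for a link does not itself give a lower bound. There may be useful identities at widely separated scores, of the kind $\Gamma(t+1)=t\Gamma(t)$, or along curved sets of score vectors. We now bound the value of all such identities at once.

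### 5.1 How Accurate Can an Approximate Identity Be?

A *statistic* is a polynomial $\lambda(v;\eta)$, multilinear in $\eta\in\mathbb R^m$, whose coefficients are real-analytic functions of $v\in\mathbb R^m$. Its *mean* and *sensitivities* are
$$f(v,b)=\lambda(v;F(v+b)),\qquad f_i(v,b)=F'(v_i+b)\,\frac{\partial\lambda}{\partial\eta_i}(v;F(v+b)).$$

A *chart* is an analytic map $v=\pi(\varepsilon,w)$ from $(-1,1)\times(-1,1)^{m-1}$ to $\mathbb R^m$ whose Jacobian determinant is not identically zero. We write $\operatorname{val}$ for the order of vanishing in $\varepsilon$ after substituting $v=\pi(\varepsilon,w)$, with $\operatorname{val}0=\infty$. Put
$$J=1+\operatorname{val}\det\mathrm D\pi.$$
Informally, the slab $|\varepsilon|\le r$ has volume $r^J$ in score space. The following lemma says that no identity is accurate on the slab to a relative error of smaller order than that volume.

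**Lemma 12** Let $F$ be differentially transcendental. For every chart, every statistic and every $i$ with $f_i\not\equiv0$,
$$\operatorname{val}f\le\operatorname{val}f_i+J.$$

**Proof** We linearise the identity, and then eliminate the positions other than $i$ one at a time.

*Differentials.* Let $\mathcal M$ be the field of fractions of the analytic functions of $w\in(-1,1)^{m-1}$. Let $\mathcal K$ be the corresponding field for $(w,b)\in(-1,1)^{m-1}\times\mathbb R$. Let $\mathrm d\colon\mathcal K\to\Omega$ be the universal $\mathcal M$-linear derivation, so that $\Omega$ is the space of Kähler differentials. We use two standard facts in characteristic zero (Ax, 1971; Rosenlicht, 1976).

- Elements algebraically independent over $\mathcal M$ have differentials that are linearly independent over $\mathcal K$.
- A derivation $\partial$ of $\mathcal K$ preserving $\mathcal M$ acts on $\Omega$ by $\partial(g\,\mathrm dg')=(\partial g)\,\mathrm dg'+g\,\mathrm d(\partial g')$, for $g,g'\in\mathcal K$.

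Extend $\mathrm d$ coefficientwise to a map of formal Laurent series $\mathcal K((\varepsilon))\to\Omega((\varepsilon))$. It is a derivation that annihilates $\mathcal M((\varepsilon))$ and does not lower $\operatorname{val}$. We identify analytic functions of $(\varepsilon,w,b)$ with their Taylor series in $\varepsilon$.

Let $\partial_1=\varepsilon\,\partial/\partial\varepsilon$, and let $\partial_2,\dots,\partial_m$ be the partial derivatives in $w$. These operators and $\partial_b$ act on both spaces of series. They obey the Leibniz rule, commute with $\mathrm d$, and do not lower $\operatorname{val}$. Hence a combination of them with coefficients in $\mathcal M((\varepsilon))$ of valuation at least $-\Delta$ obeys the Leibniz rule, commutes with $\mathrm d$, and lowers $\operatorname{val}$ by at most $\Delta$.

*The cost of elimination.* Let $T_0=[m]\setminus\{i\}$. For $T\subseteq T_0$, let $\beta(T)$ be the least valuation of a $|T|\times|T|$ minor of
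$$\big(\partial_l(v_i-v_k)\big)_{k\in T,\ l\in[m]},$$
with $\beta(\emptyset)=0$. The entries have nonnegative valuation, so Laplace expansion gives $\beta(T\setminus\{k\})\le\beta(T)$. The determinant of $(\partial_lv_k)_{k,l\in[m]}$ has valuation $J$. Subtracting row $i$ from the other rows and expanding along it gives
$$\beta(T_0)\le J.\tag{6}$$

For nonempty $T$, choose $k_*\in T$ to minimise $\beta(T\setminus\{k_*\})$, and put $\Delta=\beta(T)-\beta(T\setminus\{k_*\})\ge0$. Apply Cramer's rule to a minor attaining $\beta(T)$. This gives an operator $\xi=\sum_l\chi_l\partial_l$, with $\chi_l\in\mathcal M((\varepsilon))$, such that
$$\xi(v_i-v_k)=1\quad(k\in T),\qquad \operatorname{val}\chi_l\ge-\Delta.$$
The operator $\mathcal E=\xi+(1-\xi v_i)\partial_b$ then lowers $\operatorname{val}$ by at most $\Delta$, and satisfies
$$\mathcal E(v_i+b)=1,\qquad \mathcal E(v_k+b)=0\quad(k\in T).\tag{7}$$

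*Elimination.* Write $\eta_k=F(v_k+b)$, $\phi_j=F^{(j)}(v_i+b)$ and $e=\operatorname{val}f-\operatorname{val}f_i$. Call $T$ *attainable* if there are $q\ge0$ and $c_j,a_k\in\mathcal K((\varepsilon))$ such that
$$\omega=\mathrm d\phi_q+\sum_{j<q}c_j\,\mathrm d\phi_j+\sum_{k\in T}a_k\,\mathrm d\eta_k
\qquad\text{has}\qquad
\operatorname{val}\omega\ge e-\beta(T_0)+\beta(T).$$

The coefficients of $\lambda$ lie in $\mathcal M[[\varepsilon]]$, so $\mathrm df=\sum_k(\partial\lambda/\partial\eta_k)\,\mathrm d\eta_k$. Divide this by $\partial\lambda/\partial\eta_i$, which has valuation $\operatorname{val}f_i$. The result shows that $T_0$ is attainable, with $q=0$.

If a nonempty $T$ is attainable, then so is $T\setminus\{k_*\}$. When $a_{k_*}=0$, the same $\omega$ serves. Otherwise take
$$\omega'=\mathcal E\omega-\frac{\mathcal Ea_{k_*}}{a_{k_*}}\,\omega.$$
By Equation 7, $\mathcal E\,\mathrm d\phi_j=\mathrm d\phi_{j+1}$, and $\mathcal E\,\mathrm d\eta_k=0$ for $k\in T$. So $\omega'$ has the required form with $q+1$ in place of $q$, and its $\mathrm d\eta_{k_*}$ term cancels. Also $\operatorname{val}\omega'\ge\operatorname{val}\omega-\Delta$, as required.

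Thus $\emptyset$ is attainable. By Equation 6, some $\omega=\sum_{j\le q}c_j\,\mathrm d\phi_j$ with $c_q=1$ has $\operatorname{val}\omega\ge e-J$.

The constant terms of the $\phi_j$ are $F^{(j)}(v_i(0,w)+b)$. These are algebraically independent over $\mathcal M$, since a relation among them, specialised at a suitable $w$, would be a differential equation for $F$. Their differentials are therefore linearly independent, and $\operatorname{val}\omega=\min_j\operatorname{val}c_j\le0$. Hence $e\le J$. ∎

### 5.2 From Orders of Vanishing to Volumes

For functions of $b$, let $\langle g,g'\rangle=\frac12\int_{-1}^1gg'\,db$, with associated norm $\|\cdot\|$. For a statistic, $\|f\|^2$ is then an analytic function of $v$.

We use resolution of singularities in the following form (Hironaka, 1964; Atiyah, 1970; Watanabe, 2009, Chapter 2). Take finitely many analytic functions on $\mathbb R^m$, none identically zero. Then $[-1,1]^m$ is covered by finitely many images $\pi([-1,1]^m)$, where each $\pi$ is analytic near that cube, and where $\det\mathrm D\pi$ and each function composed with $\pi$ is a monomial times a nowhere vanishing analytic function. The finiteness of the cover comes from properness of the resolution map.

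**Lemma 13** Let $F$ be differentially transcendental, and let $\lambda$ be a nonzero statistic. Then $f\not\equiv0$. Further, with constants also depending on $\lambda$:

(a) $\sup_{|b|\le1}|f(v,b)|\lesssim\|f\|$ for all $v\in[-1,1]^m$;

(b) for all $i\in[m]$ and $0<\delta\le1/2$,
$$\int_{[-1,1]^m}\min\Big(1,\ \delta\,\frac{\|f_i\|}{\|f\|}\Big)^2dv\lesssim\delta\log^{m-1}(1/\delta).$$

**Proof** Suppose some nonzero statistic has $f\equiv0$, and take one of least degree in $\eta$. Its degree is positive, so some $\partial\lambda/\partial\eta_i$ is a nonzero statistic of smaller degree. Then $f_i\not\equiv0$, which contradicts Lemma 12 for the identity chart.

Now resolve those of $\|f\|^2$, $\|\partial_bf\|^2$ and $\|f_i\|^2$ that are not identically zero. Work in one chart, with coordinates $w_1,\dots,w_m$. Let $\operatorname{val}_l$ and $J_l$ be the quantities of §5.1 with $w_l$ in the role of $\varepsilon$.

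For any analytic $g(v,b)\not\equiv0$, the order of $\|g\|^2$ in $w_l$ is $2\operatorname{val}_lg$, since its leading coefficient is the squared norm of that of $g$. Thus, on the chart, each resolved function and the Jacobian satisfy
$$\|g\|\asymp\prod_l|w_l|^{\operatorname{val}_lg},\qquad |\det\mathrm D\pi|\asymp\prod_l|w_l|^{J_l-1}.$$

Since $\operatorname{val}_l\partial_bf\ge\operatorname{val}_lf$, we get $\|\partial_bf\|\lesssim\|f\|$. Part (a) follows from $\sup_b|f|\le\|f\|+2\|\partial_bf\|$.

For (b), we may assume $f_i\not\equiv0$. Lemma 12 gives $\|f_i\|/\|f\|\lesssim\prod_l|w_l|^{-J_l}$. After substituting $u_l=|w_l|^{J_l}$, the contribution of the chart is at most a constant times
$$\int_{[0,1]^m}\min\Big(1,\frac{\delta}{u_1\cdots u_m}\Big)^2du=\int_0^1\min(1,\delta/t)^2\,\frac{\log^{m-1}(1/t)}{(m-1)!}\,dt\lesssim\delta\log^{m-1}(1/\delta).$$
Sum over the charts. ∎

### 5.3 Hiding a Change of Direction in the Offsets

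**Proposition 14** Let $F$ be differentially transcendental and $m\ge2$. Every learner, even one that knows $F$, satisfies
$$\sup_{D\in\mathcal D_m^0(F)}\mathbb E\operatorname{regret}(\hat s;D)\gtrsim(n\log^{m-1}n)^{-2/3}.$$

**Proof** For $y\in\{0,1\}^m$, the statistic $\prod_i\eta_i^{y_i}(1-\eta_i)^{1-y_i}$ has as its mean the probability $P_y(v,b)$ of the pattern $y$. Its sensitivities are $\partial_{v_i}P_y$.

By Lemma 13, the $P_y$ are linearly independent over the analytic functions of $v$. Apply Gram–Schmidt over the field of fractions of those functions, without normalising, and clear denominators. This gives statistics whose means $f^1,\dots,f^{2^m}$ are orthogonal. For almost every $v$, these have positive norms and are related to the $P_y$ by an invertible matrix. The same matrix relates $f^j_i$ to $\partial_{v_i}P_y$. Put
$$H(v)=1+\sum_{i,j}\frac{\|f_i^j\|}{\|f^j\|}.$$

Take directions $\theta,\theta'$ at distance $\delta$, and put $v_i=\langle\theta,X_i\rangle$ and $v_i'=\langle\theta',X_i\rangle$. Define
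$$g(X,b)=-\sum_{i,j}(v_i'-v_i)\,\langle1,f_i^j\rangle\,\frac{f^j(v,b)}{\|f^j\|^2}.$$
Lemma 13(a) gives $\sup_b|g|\le C\delta H(v)$ for a constant $C$. By orthogonality, $\langle g,f^j\rangle=-\sum_i(v_i'-v_i)\langle1,f_i^j\rangle$ for every $j$. Inverting the change of basis,
$$\langle g,P_y(v,\cdot)\rangle=-\sum_i(v_i'-v_i)\,\langle1,\partial_{v_i}P_y(v,\cdot)\rangle\qquad\text{for every }y.\tag{8}$$
Summing over $y$ shows that $\langle g,1\rangle=0$.

Let $D$ have direction $\theta$, with $B$ uniform on $[-1,1]$ and independent of $X$. Let $D'$ have direction $\theta'$. Under $D'$, give $B$ the conditional density $(1+g(X,b))/2$ when $C\delta H(v)\le1$, and the uniform density otherwise. With $X$ uniform and $A=1$, both distributions lie in $\mathcal D_m^0(F)$.

When $C\delta H\le1$,
$$D'(y\mid X)-D(y\mid X)=\big[\langle1,P_y(v')-P_y(v)\rangle+\langle g,P_y(v)\rangle\big]+\langle g,P_y(v')-P_y(v)\rangle.$$
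The bracket is $O(\delta^2)$ by Equation 8, and the last term is $O(\delta^2H)$. When $C\delta H>1$, the difference is $O(\delta)$. In both cases it is $O(\delta\min(1,\delta H))$.

The vector $v$ has a bounded density on $[-1,1]^m$. Lemma 13(b) therefore gives
$$\mathbb E\max_y|D'(y\mid X)-D(y\mid X)|^2\lesssim\delta^3\log^{m-1}(1/\delta).$$
Apply Lemma 4 with $\delta$ a small multiple of $(n\log^{m-1}n)^{-1/3}$. ∎

### 5.4 Relation to Existing Work

Chamberlain (2010) used linear independence of the pattern probabilities to absorb a change of parameter into the law of the offsets, for two periods. Independence alone does not determine a rate, which depends on how often the probabilities are *nearly* dependent. Lemma 12 supplies that estimate for every list length, and is to our knowledge new. Linearising algebraic relations with differentials follows Ax (1971). Estimating singular integrals by resolution follows Atiyah (1970) and, in learning theory, Watanabe (2009).

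## 6. The Rate Dichotomy

We now combine the two halves.

**Theorem 15** Fix $d\ge2$ and $\rho\ge1$, and let $F\colon\mathbb R\to(0,1)$ be real analytic with $F'>0$.

(a) If $F$ is differentially transcendental, then for every fixed $m\ge2$,
$$(n\log^{m-1}n)^{-2/3}\lesssim\mathfrak R_n(F,m)\lesssim(\log n/n)^{2/3}.$$

(b) If $F$ is differentially algebraic of complexity $\kappa$, then for every fixed $m\ge m_\kappa$,
$$n^{-1}\lesssim\mathfrak R_n(F,m)\lesssim n^{-1+2\lfloor m/4\rfloor^{-1/Q_\kappa}},$$
where $m_\kappa$ and $Q_\kappa$ depend only on $\kappa$.

The learner of §4.3, which does not depend on $F$, attains both upper bounds. Both lower bounds hold already on $\mathcal D_m^0(F)$. In particular,
$$\lim_{m\to\infty}\ \liminf_{n\to\infty}\frac{-\log\mathfrak R_n(F,m)}{\log n}=
\begin{cases}1&\text{if $F$ is differentially algebraic,}\\[2pt] 2/3&\text{otherwise,}\end{cases}$$
and the same holds with $\limsup$ in place of $\liminf$.

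**Proof** Part (a) is Propositions 11 and 14. The lower bound in (b) was noted after Lemma 4. For the upper bound, take $m$ so large that $p=\lfloor m/4\rfloor$ exceeds $\kappa$, $p_\kappa$ and $5^{Q_\kappa}$. Lemma 9 gives $R=R_p(F)\ge p^{1/Q_\kappa}>5$. Proposition 11 then applies, with $(R-1)/(R+1)\ge1-2p^{-1/Q_\kappa}$. ∎

### 6.1 Implications

The Bayes-optimal scorer is the same for every link, but the rate of learning it is not. Mixing the sigmoid with an arbitrarily small amount of the Gamma link moves the limiting exponent from $1$ to $2/3$. Knowing the link, by contrast, never changes the limiting exponent.

By Lemma 3, the theorem also holds with $\mathbb E|\hat\theta-\theta|^2$ in place of the regret. It therefore applies to fixed-effects binary choice panels satisfying Definition 2. Some fixed number of periods permits a polynomial improvement on the cube-root rate for the slope direction exactly when the analytic error distribution function is differentially algebraic. In that case one can come arbitrarily close to the root-$n$ rate without specifying the distribution.

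There are three caveats. The upper bounds are uniform over directions, scales and offsets, but not over links. The list lengths from Lemma 8 are very large, and we do not propose the learner as a practical method. Finally, Proposition 14 uses offsets that depend on the realised list, so it does not cover offsets independent of the features.

### 6.2 Relation to Existing Work

For a known link and a common scale, the sigmoid permits exact elimination of offsets from pairs (Rasch, 1960). The underlying identity is the one behind Lemma 37 and Proposition 44 of Menon and Williamson (2016). Chamberlain (2010) showed that, with two periods, no other link has a nonzero information bound. Davezies et al. (2020) showed that longer panels admit exact moment conditions for links whose odds are suitable sums of exponentials. All these links are differentially algebraic.

Those results concern exact elimination. Theorem 15 concerns the minimax exponent, and covers every analytic link whether or not exact elimination is possible. We know of no earlier connection between this exponent and differential transcendence.

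## 7. Conclusion and Future Work

For ranking from lists with a linear scorer and an analytic link, the limiting exponent of the minimax regret is either $1$ or $2/3$. An algebraic differential equation for the link is necessary and sufficient for the faster rate, and the learner need not know the equation. Several questions remain.

- *Fixed list lengths.* Theorem 15(b) does not give the exact exponent at a given $m$, and we do not claim that its dependence on $m$ is optimal.
- *Restricted dependence.* Does the lower bound persist when each list is an independent sample from its own instance distribution, with the offset depending only on that distribution?
- *Smooth links.* Both halves use analyticity. The right condition for links that are merely smooth is not settled here.
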